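# A Sharp Threshold for Exact Label Recovery under Adaptive Item Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large assessments choose a subject's items according to that subject's earlier answers. Sharp results on recovering latent classes assume complete or independently missing responses. For banks of moderate size, they show that Chernoff information determines the threshold and that learning the class profiles is free to first order. We study unknown missing-at-random mechanisms, including every adaptive routing rule, when each of $n$ subjects answers $O(\log n)$ items from a bank of any size. We show that both conclusions fail, and we find the threshold that replaces them. Replace each response probability that its class rarely gets to reveal by its conditional mean. Under exposure and linking conditions, we prove that all labels can be recovered when the resulting record distributions have pairwise overlap below $1/n$ by a fixed power of $n$. We prove a matching converse for every estimator. For multistage tests, the threshold is an explicit min–max formula. In a two-stage example, exact recovery is possible with $24\log n$ items per stage, impossible with $25\log n$, and possible again with $49\log n$. For banks of size $O(n)$, adding $o(\log n)$ random items per subject removes the cost of learning.

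**Keywords:** Latent class analysis; Adaptive testing; Missing at random; Exact recovery; Item calibration

## 1 Introduction

An adaptive test sends subjects who do well to one set of items and the remaining subjects to another. Most responses are therefore missing, and the missing pattern depends on the answers. Such routing is ignorable for likelihood inference (Rubin 1976; Mislevy and Wu 1996), but it determines which response probabilities the data reveal. A subject who is sent the wrong way answers items that few members of the same class ever see. Exact recovery must label this subject too. We ask how much information is needed to recover every label when neither the class profiles nor the routing rule is known.

For complete binary responses from a latent class model (Goodman 1974), Lyu and Gu (2026) attain the optimal error exponent by spectral clustering and likelihood refinement. Wang, Li and Xu (2026) treat independent missingness with order $n$ items and comparable observation probabilities. They prove that the threshold for exact recovery is $C_*=\log n$, where $C_*$ is the smallest pairwise Chernoff information, with either known or estimated profiles. They leave open the case of item routing, which occurs in their PISA data. Gaussian mixtures behave similarly. Unknown centers move the threshold only when the dimension reaches order $n\log n$ (Chen and Yang 2021; Ndaoud 2022), and at dimension of order $n$ they multiply the expected number of errors by a constant (Xie and Huo 2027).

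Work on adaptive designs has mostly concerned how to choose them. Chernoff (1959) and Nitinawarat et al. (2013) select experiments for one subject with known response laws. Ariu et al. (2024) give lower bounds and algorithms for clustering from adaptively requested answers to a fixed set of questions. Here the analyst receives records from a design chosen by someone else, and the bank may grow with $n$.

Routing obstructs the usual analysis of likelihood refinement. In a module intended for one class, subjects of another class can form a polynomially small minority. The errors of a preliminary partition then outnumber this minority and ruin its estimated profile. We instead consider all labelings that reproduce themselves under refinement with a margin. We show that few of them lie at any given distance from the truth, so a short block of linking items suffices to select the correct one. The count uses the perceptron bound (Novikoff 1962) as a compression scheme, following Littlestone and Warmuth (1986) and Graepel et al. (2005). Using one conditionally independent view to supervise another is the idea of co-training (Blum and Mitchell 1998). Saad and Nosratinia (2018) study exact recovery with noisy side labels in networks.

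The threshold is $\bar D_*=\log n$. Here $e^{-\bar D_*}$ is the largest overlap between two class distributions, computed after the uncalibrated response probabilities have been averaged out. When everything is calibrated, this is the oracle threshold, and recovery can be possible with $C_*$ arbitrarily close to $\frac12\log n$. Otherwise learning can have a first-order cost. In one example with order $n$ items and comparable observation probabilities, recovery is impossible although $C_*>6\log n$. Because a longer test misroutes fewer subjects and calibrates fewer probabilities, recoverability is not even monotone in test length.

Section 2 introduces the model, the information, and the estimator. Section 3 gives a finite-sample bound (Theorem 1) and the sharp threshold (Theorem 2). Section 4 treats multistage tests, and Section 5 discusses the scope of the results. Appendix A proves the information propositions, Appendix B the recovery estimates, and Appendix C the corollaries.

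## 2 Model, information, and estimator

### 2.1 Latent class model with ignorable routing

There are $n$ subjects, $J=J_n$ items, and a fixed number $K\ge2$ of classes. The labels $z_i$ are independent, with fixed class probabilities $\alpha_k>0$. The profile matrix $\Theta=(\theta_{kj})$ has entries in $[\kappa,1-\kappa]$ for a fixed $\kappa>0$. Given the labels and $\Theta$, the responses $X_{ij}\sim\operatorname{Ber}(\theta_{z_ij})$ are independent.

We observe a set $S_i$ of items and the record $W_i=(S_i,X_{i,S_i})$. Subjects are routed independently by a common mechanism satisfying

$$
P(S_i=S\mid X_i=x,z,\Theta)=g(S,x_S)\qquad\text{for all }S,x. \tag{1}
$$

Any rule that chooses the next item, or stops, using earlier responses and independent randomization has this form. A class-$k$ record $w=(S,x_S)$ has probability

$$
P_k^\Theta(w)=g(w)e^{L_k(w;\Theta)},\qquad
L_k(w;\Theta)=\sum_{j\in S}\{x_j\log\theta_{kj}+(1-x_j)\log(1-\theta_{kj})\}. \tag{2}
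$$

By (1), this is a probability law for every matrix with entries in $(0,1)$.

Records contain at most $T$ responses, where $\log n\le T\le C_0\log n$ for a fixed $C_0$. The threshold lies on this scale when items carry a constant amount of information. We call the assumptions of this subsection **A1**. Exact recovery means that $\widehat z=z$ up to one permutation of the classes.

### 2.2 Overlap information

Writing $P_k=P_k^\Theta$, define the overlap information and the Chernoff information by

$$
D_{k\ell}(\Theta)=-\log\sum_w\min\{P_k(w),P_\ell(w)\},\qquad
C_{k\ell}(\Theta)=-\min_{0\le s\le1}\log\sum_wP_k(w)^{1-s}P_\ell(w)^s .
$$

A star denotes the minimum over $k\ne\ell$. The overlap is the smallest total error of a test between the two classes. Such testing errors also govern exact recovery in block models (Mossel et al. 2016).

**Proposition 1 (overlap and Chernoff information).** For every mechanism, $C_{k\ell}\le D_{k\ell}\le2C_{k\ell}+\log2$, and

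$$
P_k\{\log(P_k/P_\ell)\le x\}\le e^{x-D_{k\ell}}\qquad(x\ge0). \tag{3}
$$

If items are observed independently of each other and of the responses, with $O(\log n)$ expected observations, then $D_{k\ell}=C_{k\ell}+O(\sqrt{\log n})$.

Appendix A.1 gives the proof. Section 4.2 shows that routing can bring the ratio $D_*/C_*$ arbitrarily close to two.

### 2.3 Calibration and linking

The exposure $N_{kj}$ is the number of class-$k$ subjects who answer item $j$. Each item has an unknown set $A_j\subseteq\{1,\dots,K\}$ of *calibrated* classes.

**A2 (uncalibrated entries).** The entries $\theta_{kj}$ with $k\in A_j$ are arbitrary constants. The other entries may be random, independently across items and independently of the labels, and

$$
\lambda_n=\max_j\sum_{k\notin A_j}EN_{kj}\longrightarrow0 .
$$

Put $\bar\Theta=E\Theta$. The **calibrated information** is

$$
\bar D_*=D_*(\bar\Theta).
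$$

Since (2) is linear in each item's parameters, a class-$k$ record has marginal law $P_k^{\bar\Theta}$. If every entry is calibrated, A2 is no restriction and $\bar D_*=D_*(\Theta)$.

Information alone does not identify the partition. Suppose that two equally likely classes are assigned at random to two disjoint booklets. Exchanging the profiles on one booklet changes the partition but leaves the data law unchanged. We therefore require a link between routes.

**A3 (link).** Everyone answers a known set $B$ of $r$ calibrated anchor items, and $g$ does not depend on these responses. Moreover, $r\to\infty$, $r=o(\log n)$, and for a fixed $d_0>0$,

$$
\sum_{j\in B}(\theta_{kj}-\theta_{\ell j})^2\ge d_0r\qquad(k\ne\ell).
$$

Items scored later by human raters, for example, cannot affect routing. The anchors contribute only $o(\log n)$ to the information, and $r$ may grow arbitrarily slowly. Corollary 3 removes A3 for classical multistage tests.

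**A4 (exposure and regularity).**

(i) There are integers $\Lambda=\Lambda_n$ with $r\Lambda/\log n\to\infty$ and the following property. Call $j\notin B$ *irregular* if $N_{kj}<\Lambda$ for some $k\in A_j$, or $N_{kj}>\Lambda/2$ for some $k\notin A_j$. The largest number of irregular items in one record is $o(\log n)$ in probability.

(ii) Each item belongs to a known module $m(j)\in\{1,\dots,M\}$, with $M$ fixed, and

$$
\bar\theta_{\cdot j}=f_{m(j),A_j}\big((\theta_{kj})_{k\in A_j}\big)
$$

for unknown $c_L$-Lipschitz maps $f_{m,A}:[0,1]^A\to[\kappa,1-\kappa]^K$. Here $c_L\ge2$ is fixed, and all Lipschitz constants refer to the maximum norm.

Condition (i) permits $\Lambda\asymp\log n$ with any anchor, and arbitrarily slow divergence of $\Lambda$ with a sufficiently long anchor. Condition (ii) is automatic when all entries are calibrated. Otherwise it describes items generated from a common family, as in item cloning (Glas and van der Linden 2003), after conditioning on the calibrated entries.

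### 2.4 Stable labelings and anchor decoding

The anchors supply preliminary labels.

**Lemma 1 (anchor labels).** Under A1 and A3, a polynomial-time procedure that uses only the anchor responses returns labels $\widetilde z$ with the following property. For a fixed $c>0$, with probability tending to one and after one permutation of the classes, at most a fraction $e^{-cr}$ of each class is mislabeled.

Appendix B.1 gives the procedure and its proof.

Let $V_i$ be record $i$ with the anchors removed. For any labeling $y$, let $N_{kj}(y)$ and $N^+_{kj}(y)$ count the responses and successes on item $j\notin B$ among subjects with $y_i=k$. Summarize the item by

$$
\xi_j(y)=\left(\frac{N^+_{kj}(y)}{\max\{N_{kj}(y),\Lambda\}},\ \frac{\min\{N_{kj}(y),\Lambda\}}{\Lambda}\right)_{k\le K}\in[0,1]^{2K}.
$$

A *profile rule* $F=(F_1,\dots,F_M)$ consists of $c_L$-Lipschitz maps from $[0,1]^{2K}$ to $[\kappa,1-\kappa]^K$. It produces the matrix $\widehat\Theta^{F,y}$ with columns $F_{m(j)}(\xi_j(y))$. Fix a finite family $\mathcal F$ of rules, closed under relabeling of the classes, and a margin $\gamma>0$. Call $y$ **stable** if some $F\in\mathcal F$ satisfies

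$$
L_{y_i}(V_i;\widehat\Theta^{F,y})-L_\ell(V_i;\widehat\Theta^{F,y})\ge\gamma T\qquad\text{for all }i\text{ and }\ell\ne y_i. \tag{4}
$$

**Algorithm 1 (anchor decoding of stable labelings).**

1. Put the subjects in random order and compute $\widetilde z$ by Lemma 1.
2. List the stable labelings. Report failure if there are none.
3. Return a stable labeling at minimum Hamming distance from $\widetilde z$.

The algorithm does not use $g$, $\alpha$, the sets $A_j$, or the maps $f_{m,A}$. Step 2 is an exhaustive search in general, but it takes polynomial time when $J=O(\log n)$. Indeed, changing every profile entry by at most $\kappa\gamma/4$ changes (4) by at most $\gamma T/2$. Every stable labeling is therefore the likelihood labeling of some matrix on a grid with $n^{O(1)}$ points.

## 3 Recovery theory

The upper bound has two parts. Theorem 1 shows that the anchors select the true labeling whenever it is stable. Theorem 2 shows that it is stable above the threshold and that no estimator succeeds below it.

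### 3.1 General recovery from stable labelings

**Theorem 1 (counting and decoding stable labelings).** Fix a labeling $z$ and records $V_1,\dots,V_n$ with at most $T$ responses each. Put $c_*=4Kc_L/(\kappa^2\gamma^2)$. For every $b\ge1$, at most

$$
|\mathcal F|\,(nK^2)^{c_*b/\Lambda} \tag{5}
$$

stable labelings lie at Hamming distance $b$ from $z$.

Suppose also that $z$ is stable. Let $\widetilde z$ be a random labeling that, for each set $I$ of subjects, is wrong on all of $I$ with probability at most $\eta^{|I|}$. If

$$
q=2\sqrt\eta\,(nK^2)^{c_*/\Lambda}<1,
$$

then $z$ is the unique stable labeling nearest to $\widetilde z$ with probability at least $1-|\mathcal F|q/(1-q)$.

The proof is in Appendix B.2. The count is deterministic and does not involve $J$, the routing rule, or the relative exposures of the classes.

### 3.2 The sharp threshold for exact recovery

**Theorem 2 (sharp threshold under ignorable routing).** Fix $\delta\in(0,1)$. There are a margin $\gamma$ and a finite family $\mathcal F$, depending only on $\delta,K,M,c_L,\kappa,C_0$, such that under A1–A4,

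$$
\bar D_*\ge(1+\delta)\log n\quad\Longrightarrow\quad P(\text{Algorithm 1 achieves exact recovery})\to1 .
$$

Conversely, under A1 and A2 alone,

$$
\bar D_*\le(1-\delta)\log n\quad\Longrightarrow\quad\sup_{\widehat z}P(\widehat z\text{ achieves exact recovery})\to0 .
$$

The supremum includes estimators that know $g$, $\alpha$, all calibrated entries, and the distribution of the other entries.

**Proof of Theorem 2.** Set $\gamma=\delta/(4C_0)$ and $\epsilon=\kappa\gamma/\{4(1+c_L+K)\}$. By the Arzelà–Ascoli theorem, the profile rules have a finite $\epsilon$-net in the uniform norm. Let $\mathcal F$ be such a net, closed under relabeling.

We first show that $z$ is stable. Apply (3) to the marginal laws $P_k^{\bar\Theta}$, with $x=(\delta/2)\log n$. Outside an event of probability $Kn^{-\delta/2}$,

$$
L_{z_i}(W_i;\bar\Theta)-L_\ell(W_i;\bar\Theta)\ge2\gamma T\qquad\text{for all }i\text{ and }\ell\ne z_i. \tag{6}
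$$

Removing the anchors changes the left side by $o(T)$.

Write a point of $[0,1]^{2K}$ as $(p,v)$, where $p$ collects the first components of $\xi_j$ and $v$ the second. Let

$$
Q_A=\{(p,v):v_k=1\text{ for }k\in A,\ v_k\le1/2\text{ for }k\notin A\}.
$$

Define $F^*_m(p,v)=f_{m,A}(p_A)$ on $Q_A$. Distinct sets $Q_A$ are at distance at least $1/2$, so this map is $c_L$-Lipschitz on their union. Extend each coordinate with the same Lipschitz constant and clip it to $[\kappa,1-\kappa]$. Choose $F\in\mathcal F$ within $\epsilon$ of $F^*$.

Every regular item has $\xi_j(z)\in Q_{A_j}$. By A4(i) and Lemma 2 in Appendix B.3, the following holds for all records simultaneously with probability tending to one. Apart from at most $K\epsilon T+o(T)$ items, each item of $V_i$ is regular and has all its calibrated success frequencies within $\epsilon$ of the truth. On these items,

$$
\|\widehat\theta^{F,z}_{\cdot j}-\bar\theta_{\cdot j}\|_\infty\le(1+c_L)\epsilon .
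$$

On the others the error is at most one. Each term of (2) is $\kappa^{-1}$-Lipschitz. Replacing $\bar\Theta$ by $\widehat\Theta^{F,z}$ therefore changes a score difference by at most

$$
2\kappa^{-1}(1+c_L+K)\epsilon T+o(T)=\gamma T/2+o(T).
$$

Together with (6), this proves that $z$ is stable with probability tending to one.

Now condition on $z$, $\Theta$, and all $V_i$. By A3, the anchor rows remain independent and are identically distributed within each class. Because of the random ordering, the law of $\widetilde z$ is invariant under permutations of subjects within classes. Condition also on the table of counts of $(z_i,\widetilde z_i)$, and use this table to align the class names. The mislabeled subjects then form independent uniform subsets of the classes.

On the event of Lemma 1, a fixed set $I$ is thus entirely mislabeled with probability at most $\eta^{|I|}$, where $\eta=e^{-cr}$. The set of stable labelings is closed under relabeling, so Theorem 1 applies. Its bound tends to one, because A3 and A4(i) give

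$$
\log q=\log2-cr/2+c_*\log(nK^2)/\Lambda\longrightarrow-\infty .
$$

For the converse, let $\Pi$ be the posterior law of the label vector given all records. By Lemma 3 in Appendix B.3, with probability tending to one there are $n^{\delta/2}$ distinct vectors $y$ with $\Pi(y)\ge(\min_k\alpha_k)\Pi(z)$. Hence $\Pi(z)\to0$ in probability. An estimate is correct for at most $K!$ vectors, so its success probability is at most $P\{\Pi(z)>a\}+K!\,a$ for every $a>0$. Let $n\to\infty$ and then $a\to0$. ∎

When each class sees each item either often or essentially never, no random-effects assumption is needed.

**Corollary 1 (when learning is free).** Let $\Theta$ be nonrandom, and assume A1, A3, and A4(i). Suppose that $\sum_j\sum_{k\notin A_j}EN_{kj}\le n^{-a}$ for a fixed $a>0$. Then Algorithm 1, suitably tuned, succeeds when $D_*(\Theta)\ge(1+\delta)\log n$. Every estimator fails when $D_*(\Theta)\le(1-\delta)\log n$, even if it knows $\Theta$.

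Here and below, succeeding and failing mean that the probability of exact recovery tends to one and to zero, respectively. The proof is in Appendix C.1.

## 4 Multistage tests and design extensions

### 4.1 An explicit threshold

Consider a fixed number $H$ of stages and finitely many disjoint modules, each assigned to one stage. A visited module contributes $t=\lfloor\tau\log n\rfloor$ responses, where $\tau>0$ is fixed. There are two kinds of module.

- A *fixed module* has exactly $t$ items with nonrandom profiles. We set $\beta_m=0$.
- A *pool* has $\lceil n^{\beta_m}\rceil$ items, with $\beta_m>0$. Each visitor receives a uniform subset of size $t$.

The first module is drawn from a fixed distribution. After each stage but the last, fixed cut points place the cumulative proportion correct in one of finitely many bands. The next module is drawn from a fixed distribution that depends on this band and on the earlier modules.

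A path $\omega$ lists modules $m_1,\dots,m_H$ and bands for which these draws have positive probability. Let $R_\omega\subseteq[0,1]^H$ be the convex set of stage proportions that produce its bands. We discard paths with empty $R_\omega$ and modules on no path, and we assume that each remaining $R_\omega$ has nonempty interior.

Let $G=(G_m)$ be distributions of an item vector $\vartheta\in[\kappa,1-\kappa]^K$. For a pair $k\ne\ell$, define

$$
a_{s,b}(\vartheta)=e^b\vartheta_k^{1-s}\vartheta_\ell^{s}+(1-\vartheta_k)^{1-s}(1-\vartheta_\ell)^s,
$$

$$
\psi_m(s,b)=\begin{cases}\int\log a_{s,b}\,dG_m&\text{for a fixed module},\\ \log\int a_{s,b}\,dG_m&\text{for a pool},\end{cases}
\qquad
\Phi_\omega(s,u)=\sum_{h=1}^H\sup_{b\in\mathbb R}\{bu_h-\psi_{m_h}(s,b)\}.
$$

**Proposition 2 (information in a multistage test).** Suppose that $\Theta$ is nonrandom and that the empirical distribution of its columns in each module $m$ converges weakly to $G_m$. With or without $o(t)$ additional anchors,

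$$
\frac{D_{k\ell}}t\to\mathcal E_{k\ell}(G)=\min_\omega\inf_{u\in R_\omega}\max_{0\le s\le1}\Phi_\omega(s,u),\qquad
\frac{C_{k\ell}}t\to\max_{0\le s\le1}\min_\omega\inf_{u\in R_\omega}\Phi_\omega(s,u).
$$

A class-$k$ subject reaches module $m$ with probability $\exp\{-te_{km}+o(t)\}$, where

$$
e_{km}=\min_{\omega\ni m}\inf_{u\in R_\omega}\Phi_\omega(0,u).
$$

The proof is in Appendix A.2. Chernoff information uses one order $s$ for all paths, whereas the overlap lets each path use its own.

Now let the item vectors of each pool be independent draws from $G_m$. Assume that every regression $E[\vartheta\mid\vartheta_A]$ under $G_m$ has a Lipschitz version, as it does when $G_m$ has finite support. Fixed modules are as in Proposition 2. Define

$$
A_m=\{k:\beta_m+\tau e_{km}\le1\}.
$$

For a pool, let $\bar G_m$ be the law of $E[\vartheta\mid\vartheta_{A_m}]$. For a fixed module, let $\bar G_m=G_m$.

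**Corollary 2 (threshold for multistage tests).** If $\tau\mathcal E_*(\bar G)<1$, every estimator fails, with or without anchors. If $\tau\mathcal E_*(\bar G)>1$, anchors satisfying A3 are present, and $\beta_m+\tau e_{km}\ne1$ for all $k,m$, then Algorithm 1 succeeds with $\Lambda=\lceil\log n\rceil$.

**Corollary 3 (classical tests without anchors).** Suppose that all modules are fixed and that everyone starts in module 1, with $\int(\vartheta_k-\vartheta_\ell)^2dG_1>0$ for all $k\ne\ell$. If $\tau\mathcal E_*(G)>1$ and $\tau e_{km}\ne1$ for all $k,m$, a polynomial-time estimator that knows the cut points succeeds without separate anchors.

The proofs are in Appendices C.2 and C.3.

PISA adds a random layer to its routing (Yamamoto et al. 2019). Suppose that such a layer gives every module of the next stage positive probability in every band. Then every $e_{km}$ is zero, so learning is free when all $\beta_m<1$. The sets $R_\omega$ of each module sequence also cover the cube. Since $\Phi_\omega$ is concave in $s$ and convex in $u$, the minimax theorem gives

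$$
\mathcal E_{k\ell}(G)=\min_{m_1,\dots,m_H}\ \max_{0\le s\le1}\ \sum_h-\psi_{m_h}(s,0).
$$

The threshold is then set by the least informative route, and adaptivity gives no first-order gain over that route.

### 4.2 A two-stage example

Take two equally likely classes, two stages, and three pools of size $\lceil n^\beta\rceil$. All first-stage items have $\vartheta=(p_1,1-p_1)$, with $p_1<1/2$. A subject with at least half correct goes to the upper pool, and anyone else goes to the lower pool. In the upper pool, $\vartheta_2=1/2$, while $\vartheta_1$ equals $p_2$ or $1-p_2$ with equal probability. The lower pool exchanges the two classes.

Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. Misrouting has exponent

$$
e_0=\mathrm{kl}(1/2,p_1)=-\tfrac12\log\{4p_1(1-p_1)\}.
$$

On the upper path, $u_1\ge1/2$ and

$$
\inf_{u_2}\Phi_\omega(s,u)=(1-s)\,\mathrm{kl}(u_1,p_1)+s\,\mathrm{kl}(u_1,1-p_1)+c(s),
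$$

where $c(s)=s\log2-\log\{p_2^{1-s}+(1-p_2)^{1-s}\}$. The lower path is symmetric. Concavity and symmetry put the Chernoff order at $s=1/2$, so

$$
C_*/t\to e_0+c(1/2),\qquad \mathcal E_*(G)\ge\max\{e_0+c(1/2),\ \max_sc(s)\}.
$$

If $\beta+\tau e_0<1$, everything is calibrated. If $\beta+\tau e_0>1$, the misrouted class is uncalibrated in each second-stage pool. Both classes then have mean profile $1/2$ there, and $\mathcal E_*(\bar G)=e_0$.

*Chernoff information above $\log n$ is not necessary.* Take $\beta=1/2$, and let $p_1$ approach $1/2$ and $p_2$ approach zero. The Chernoff exponent tends to $\frac12\log2$, while $\max_sc(s)$ tends to $\log2$. Recovery is therefore possible with $C_*/\log n$ arbitrarily close to $1/2$.

*Recoverability is not monotone in length.* Take $p_1=0.4$, $p_2=0.1$, and $\beta=1/2$. Then $e_0=0.020411\ldots$ and $e_0+c(1/2)=0.13198\ldots$, to the digits shown. With anchors, Corollary 2 gives the following outcomes.

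| Items per stage, $\tau\log n$ | Known profiles | Unknown profiles |
|---|---|---|
| $7.6\le\tau\le24.4$ | possible | possible |
| $24.5\le\tau\le48.9$ | possible | impossible |
| $\tau\ge49$ | possible | possible |

*Chernoff information above $\log n$ is not sufficient.* Keep these probabilities, set $\beta=1$, and omit the anchors. There are $3n$ items, with observation probabilities asymptotic to $t/n$ or $t/(2n)$. Under independent masks with the same probabilities, the Chernoff information is at least $0.1257t$ for large $n$. Theorem 3 of Wang et al. (2026) then gives exact recovery for $\tau\ge8$. Under routing, every estimator fails for all $\tau\le48.9$. At $\tau=48$ this happens although $C_*>6\log n$.

### 4.3 Recovery after random seeding

Testing programs often seed extra items into operational tests to calibrate them (Stocking 1988). A vanishing share of such items restores the oracle threshold.

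**Corollary 4 (seeding).** Let $\Theta$ be nonrandom, let $J=O(n)$, and take any mechanism satisfying A1 and A3. After each test, draw $\nu=\lceil\log n/r^{1/4}\rceil=o(\log n)$ non-anchor items uniformly with replacement, and administer those not yet seen. For the enlarged test, Algorithm 1 succeeds when $D_*\ge(1+\delta)\log n$, and every estimator fails when $D_*\le(1-\delta)\log n$. Here $D_*$ is the information of the original test.

The proof is in Appendix C.4.

## 5 Discussion

Under routing, the cost of learning depends on how often each class answers each item. Total exposure is not enough, because the subjects who are hardest to classify take routes on which their own class is rare. Theorem 2 measures the resulting loss for a general ignorable mechanism. The multistage results separate two remedies. Misrouting a fixed share of subjects calibrates the bank but makes the worst route decisive. Seeding a few items for everyone calibrates the bank and preserves the gain from adaptivity.

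Several cases remain open. The threshold is first order and does not cover designs in which calibration rests on exposures of constant order. In multistage tests this excludes the boundary cases $\beta_m+\tau e_{km}=1$. We also keep response probabilities away from zero, so the sparse regime of Wang et al. (2026) is not included. Condition A3 is a sufficient link, and we have not characterized all designs that link their routes. Finally, Algorithm 1 runs in polynomial time for banks of logarithmic size. We do not know whether the threshold can be attained efficiently for every large bank.

## Appendix A Information identities

### A.1 Proof of Proposition 1

The inequality $\min\{P_k,P_\ell\}\le P_k^{1-s}P_\ell^s$ gives $C_{k\ell}\le D_{k\ell}$. By Cauchy–Schwarz,

$$
e^{-2C_{k\ell}}\le\Big(\sum\sqrt{P_kP_\ell}\Big)^2\le\sum\min\{P_k,P_\ell\}\sum\max\{P_k,P_\ell\}\le2e^{-D_{k\ell}} .
$$

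On the event in (3), $P_k\le e^x\min\{P_k,P_\ell\}$. Summing proves (3).

For independent masks, assume $P_k\ne P_\ell$, since otherwise both informations vanish. The optimal order $s$ is interior. Under the product law $Q=e^{C_{k\ell}}P_k^{1-s}P_\ell^s$, the variable $Z=\log(P_k/P_\ell)$ therefore has mean zero. Each item is observed under $Q$ with at most its original probability, so $\operatorname{Var}_QZ=O(\log n)$. Since $\min\{P_k,P_\ell\}\ge e^{-C_{k\ell}-|Z|}Q$, Jensen's inequality gives $D_{k\ell}\le C_{k\ell}+E_Q|Z|$, and the claim follows.

### A.2 Proof of Proposition 2

Anchors change each log likelihood ratio by $o(t)$, so we omit them. Fix a path $\omega$, and let $g_\omega>0$ be the product of its drawing probabilities. Let $Q_\omega$ be the law of a class-$k$ subject who takes its modules regardless of score. Write $tu_h$ for the score in stage $h$, and $tv_h$ for that stage's log likelihood ratio of $k$ against $\ell$. Then

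$$
e^{-D_{k\ell}}=\sum_\omega g_\omega\,E_{Q_\omega}\Big[\mathbf1\{u\in R_\omega\}\,e^{-t(\sum_hv_h)^+}\Big]. \tag{7}
$$

The stages are independent under $Q_\omega$, and for all real $s,b$,

$$
t^{-1}\log E_{Q_\omega}e^{t(bu_h-sv_h)}\to\psi_{m_h}(s,b).
$$

For a fixed module, the expectation is the product of $a_{s,b}$ over its items. For a pool, draw the items one at a time. Each conditional mean of $a_{s,b}$ differs from the pool average by $O(t/n^{\beta_m})=o(1)$, which gives the stated limit.

The limit is finite and differentiable everywhere. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, Theorem 2.3.6), $(u,v)$ satisfies a large deviation principle at speed $t$. Its rate is $\sum_hI_h(u_h,v_h)$, where

$$
I_h(u_h,v_h)=\sup_{s,b}\{bu_h-sv_h-\psi_{m_h}(s,b)\}
$$

is convex with bounded domain. The function $\inf_{v_h}\{I_h+sv_h\}$ of $u_h$ is closed and convex, with conjugate $\psi_{m_h}(s,\cdot)$. It therefore equals the $h$th term of $\Phi_\omega$, which in particular is concave in $s$. Since $x^+=\max_{0\le s\le1}sx$, the minimax theorem gives

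$$
\inf_v\Big\{\sum_hI_h(u_h,v_h)+\Big(\sum_hv_h\Big)^+\Big\}=\max_{0\le s\le1}\Phi_\omega(s,u).
$$

The right side is finite on the cube, because $\psi_m(s,b)\ge b^+-O(1)$. A finite closed convex function on a polytope is continuous there (Rockafellar 1970, Theorem 10.2). Its infima over the interior and the closure of $R_\omega$ thus agree. Varadhan's lower and upper bounds applied to (7) give the limit of $D_{k\ell}/t$.

Replacing $(\sum v_h)^+$ by $s\sum v_h$ gives the exponent of $\sum P_k^{1-s}P_\ell^s$. The normalized logarithms are uniformly Lipschitz in $s$, so convergence is uniform and the Chernoff formula follows. Taking $s=0$ and summing over paths through $m$ gives $e_{km}$.

## Appendix B Proofs of the recovery theorems

### B.1 Proof of Lemma 1

The first step is the low-rank argument of Löffler et al. (2021), also used by Wang et al. (2026). Condition on labels for which every class has order $n$ members. Let $Y$ be the $n\times r$ anchor matrix. Its entries are independent and bounded, so $\|Y-EY\|_{\rm op}=O(\sqrt n)$ with probability tending to one. The best approximation $\widehat Y$ of rank at most $K$ satisfies

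$$
\|\widehat Y-EY\|_F^2\le8K\|Y-EY\|_{\rm op}^2=O(n).
$$

Apply a constant-factor $K$-means algorithm (Kanungo et al. 2004) to its rows. Comparison with the true partition shows that the matrix of fitted centroids also has squared distance $O(n)$ from $EY$. All but $O(n/r)$ subjects therefore have a centroid within $\sqrt{d_0r}/3$ of their class mean. Every class contains such subjects, and those from different classes cannot share a centroid. Hence only $O(n/r)$ subjects are mislabeled, up to permutation.

The resulting group means estimate the anchor profiles with maximum error $o(1)$. Reassign each subject to the nearest group mean. Estimation changes each squared distance by $o(r)$. A class-$k$ subject can thus be mislabeled only if, for some $\ell\ne k$,

$$
\sum_{j\in B}\{(Y_{ij}-\theta_{\ell j})^2-(Y_{ij}-\theta_{kj})^2\}\le d_0r/2 .
$$

This sum has mean at least $d_0r$, so Hoeffding's inequality bounds the probability by $e^{-d_0^2r/8}$. Markov's inequality for the number of such subjects proves the lemma with $c=d_0^2/16$.

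### B.2 Proof of Theorem 1

**Sensitivity of the profiles.** Changing one label changes $\xi_j$ only on that subject's items, and by at most $1/\Lambda$ in each coordinate. If $y$ is at distance $b$ from $z$, then

$$
\sum_j\|\xi_j(y)-\xi_j(z)\|_\infty\le bT/\Lambda .
$$

Fix $F\in\mathcal F$. Let $\mathbf w_y$ be the vector of all numbers $\log\widehat\theta^{F,y}_{kj}$ and $\log(1-\widehat\theta^{F,y}_{kj})$. Profile differences are at most one, so

$$
\|\mathbf w_y-\mathbf w_z\|_2^2\le\frac{2K}{\kappa^2}\sum_j\|\widehat\theta^{F,y}_{\cdot j}-\widehat\theta^{F,z}_{\cdot j}\|_\infty\le\frac{2Kc_L\,bT}{\kappa^2\Lambda}. \tag{8}
$$

**Encoding a stable labeling.** We can write $L_k(V_i;\widehat\Theta^{F,y})=\langle\mathbf w_y,\mathbf x_{ik}\rangle$. Here $\mathbf x_{ik}$ is a zero–one vector with at most $T$ ones, determined by $V_i$ and $k$.

Suppose that $y$ satisfies (4) with $F$, and start from $\mathbf w=\mathbf w_z$. Whenever some $i$ and $\ell\ne y_i$ give a vector $\mathbf d=\mathbf x_{iy_i}-\mathbf x_{i\ell}$ with $\langle\mathbf w,\mathbf d\rangle\le0$, replace $\mathbf w$ by $\mathbf w+\gamma\mathbf d/2$. Since $\langle\mathbf w_y,\mathbf d\rangle\ge\gamma T$ and $\|\mathbf d\|_2^2\le2T$, the squared distance to $\mathbf w_y$ changes by

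$$
\gamma\langle\mathbf w-\mathbf w_y,\mathbf d\rangle+\gamma^2\|\mathbf d\|_2^2/4\le-\gamma^2T/2 .
$$

By (8), the process stops after at most $c_*b/\Lambda$ updates. At that point $y_i$ is the unique maximizer of $\langle\mathbf w,\mathbf x_{ik}\rangle$ for every $i$.

Thus $F$ and the sequence of triples $(i,y_i,\ell)$ determine $y$. Allowing a blank symbol to pad short sequences, each position has at most $nK^2$ values. This proves (5).

**Decoding.** Suppose that $y$ is at distance $b$ from $z$ and is at least as close to $\widetilde z$ as $z$ is. Then $\widetilde z$ is wrong on at least half of the $b$ subjects on which $y$ and $z$ differ. This has probability at most $2^b\eta^{b/2}$. Multiplying by (5) and summing over $b\ge1$ gives $|\mathcal F|q/(1-q)$. ∎

### B.3 Estimates for the proof of Theorem 2

**Lemma 2 (frequencies along a record).** Assume A1 and $\Lambda\to\infty$, and fix $0<\epsilon<\kappa$. With probability tending to one, for every $i$ and $k$, fewer than $\epsilon T$ items $j\in S_i$ satisfy both $N_{kj}\ge\Lambda$ and $|N^+_{kj}/N_{kj}-\theta_{kj}|>\epsilon$. The counts use the true labels.

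*Proof.* Condition on $z$, $\Theta$, and $W_i$. For large $n$, deleting subject $i$ leaves each such item with at least $\Lambda-1$ responses and a frequency error above $\epsilon/2$.

Fix a set $I\subseteq S_i$ with $|I|\ge\epsilon T$ and signs $\sigma_j$ for $j\in I$. Let $\theta'_{kj}=\theta_{kj}+\sigma_j\epsilon/2$ on $I$, leaving the other entries unchanged. By (2), the likelihood ratio of $\Theta'$ against $\Theta$ for the other class-$k$ subjects has mean one and factors over $j\in I$.

The logarithm of the $j$th factor is linear in the success frequency and increases in direction $\sigma_j$. At frequency $\theta'_{kj}$, it equals the number of responses times $\mathrm{kl}(\theta'_{kj},\theta_{kj})\ge\epsilon^2/2$. By Markov's inequality, all items of $I$ have the stated count and signed error with probability at most

$$
\exp\{-\epsilon^3T(\Lambda-1)/2\}.
$$

There are at most $nK3^T\le K(3e)^T$ choices of $i,k,I,\sigma$. A union bound finishes the proof. ∎

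**Lemma 3 (ambiguous subjects).** Assume A1, A2, and $\bar D_*\le(1-\delta)\log n$. With probability tending to one, at least $n^{\delta/2}$ subjects have the following property. Changing that subject's label alone, to a suitable other class, multiplies the posterior probability of $z$ by at least $\min_k\alpha_k$.

*Proof.* Define the *footprint* of subject $i$ by $U_i=\{j\in S_i:z_i\notin A_j\}$. The likelihood of labeled records factors over items, apart from factors free of $\Theta$. We use two consequences. Given any collection of labeled records, the items remain independent, so the next record has law (2) at the posterior mean of $\Theta$. Also, a labeled record changes the posterior only on its footprint.

Choose $k\ne\ell$ so that $\mu=\min\{P_k^{\bar\Theta},P_\ell^{\bar\Theta}\}$ has total mass at least $n^{-1+\delta}$. Let $I$ contain the first $n'=\lceil n^{1-\delta/4}\rceil$ subjects, and let $\mathcal D$ consist of the labeled records of the others. Put

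$$
\Theta'=E[\Theta\mid\mathcal D],\qquad U=\bigcup_{i\notin I}U_i,\qquad \pi_j=P\Big(j\in\bigcup_{i\in I}U_i\Bigm|\mathcal D\Big).
$$

By A2, $P(j\in U)\le\lambda_n$ and $E\pi_j\le\lambda_nn'/n$.

Call a possible record with item set $S$ *good* if

$$
|S\cap U|\le\sqrt{\lambda_n}\,T\qquad\text{and}\qquad\sum_{j\in S}\pi_j\le n^{-\delta/8}.
$$

By Markov's inequality, each fixed record fails to be good with probability $o(1)$, uniformly over records. With probability tending to one, good records therefore carry at least half the mass of $\mu$. Fix such a value of $\mathcal D$.

The matrices $\Theta'$ and $\bar\Theta$ agree outside $U$. Every good record thus satisfies

$$
\min\{P_k^{\Theta'},P_\ell^{\Theta'}\}\ge\kappa^{\sqrt{\lambda_n}T}\mu=n^{-o(1)}\mu .
$$

After exchanging $k$ and $\ell$ if necessary, the set $\mathcal R$ of good records with $P_k^{\Theta'}\le P_\ell^{\Theta'}$ satisfies

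$$
p:=\alpha_kP_k^{\Theta'}(\mathcal R)\ge n^{-1+\delta-o(1)} .
$$

For $i\in I$, let $\chi_i$ indicate that $z_i=k$, that $W_i\in\mathcal R$, and that $S_i$ avoids the footprints of all other subjects in $I$. Given those subjects' labeled records, a record that avoids their footprints retains its probability under $\Theta'$. The second condition in the definition of a good record therefore gives

$$
p(1-n^{-\delta/8})\le E[\chi_i\mid\mathcal D]\le p .
$$

If $\chi_1\chi_2=1$, both subjects have class $k$ and records in $\mathcal R$, and $S_2$ avoids $U_1$. Conditioning on subject 1 gives $E[\chi_1\chi_2\mid\mathcal D]\le p^2$, and the same holds for every pair. Hence

$$
\operatorname{Var}\Big(\sum_{i\in I}\chi_i\Bigm|\mathcal D\Big)\le n'p+2n^{-\delta/8}(n'p)^2 .
$$

Since $n'p\ge n^{3\delta/4-o(1)}$, Chebyshev's inequality shows that $\sum_i\chi_i\ge n^{\delta/2}$ with probability tending to one.

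If $\chi_i=1$, the posterior mean given all other labeled records equals $\Theta'$ on $S_i$. Changing $z_i$ to $\ell$ then multiplies the posterior probability by

$$
\frac{\alpha_\ell P_\ell^{\Theta'}(W_i)}{\alpha_kP_k^{\Theta'}(W_i)}\ge\alpha_\ell .\qquad∎
$$

## Appendix C Proofs of the recovery corollaries

### C.1 Proof of Corollary 1

Obtain $\Theta^\circ$ by replacing every uncalibrated entry with $1/2$. The two class-$k$ laws agree on records containing no item $j$ with $k\notin A_j$. The remaining records have probability at most $n^{-1-a}/\alpha_k$ under either law. The laws of the full data therefore differ by at most $n^{-a}$ in total variation, and each overlap changes by $O(n^{-1-a})$.

The matrix $\Theta^\circ$ satisfies A2 and A4 with $M=1$. Theorem 2 applies with $\delta$ replaced by $\min\{\delta,a\}/2$, and its conclusion transfers to $\Theta$. For the converse, apply Theorem 2 with every entry declared calibrated.

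### C.2 Proof of Corollary 2

Realize each pool as an initial segment of an infinite independent sequence, and condition on its coordinates in $A_m$. Almost surely, the empirical distributions of $\theta_{\cdot j}$ and $\bar\theta_{\cdot j}$ converge to $G_m$ and $\bar G_m$. Proposition 2 gives $\bar D_*/\log n\to\tau\mathcal E_*(\bar G)$.

For a pool, $\psi_m(0,b)$ depends only on the mean of $\vartheta_k$, so $e_{km}$ is the same under $G$ and $\bar G$. Items are drawn independently of earlier responses. Under both $\Theta$ and $\bar\Theta$, the mean exposure of class $k$ to each item in module $m$ is therefore

$$
n^{1-\beta_m-\tau e_{km}+o(1)}. \tag{9}
$$

Declare all entries of fixed modules calibrated. Then (9) verifies A2, and the converse follows from Theorem 2.

For the upper bound, take $A_j=A_{m(j)}$ outside the anchors. Given $\Theta$, each exposure is binomial. For some fixed $a>0$, its mean is at least $n^a$ if $k\in A_j$ and at most $n^{-a}$ otherwise. Since $J$ is polynomial in $n$, binomial tail bounds show that with probability tending to one no item is irregular.

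Pools satisfy A4(ii) by assumption. The uncalibrated entries of fixed modules have total expected exposure $O(n^{-a}\log n)$. Replacing them by $1/2$, as in Appendix C.1, gives A4(ii) there and preserves the strict inequality for the information. Theorem 2 now applies.

### C.3 Proof of Corollary 3

Choose $r=\lfloor t^{1/3}\rfloor$ items of module 1 at random as the set $B$. With probability tending to one they satisfy the separation bound in A3. Call a routing decision *safe* if its band would be the same for every possible score on $B$. Call a subject *linked* if all its decisions are safe.

Whether a subject is linked is determined by $V_i$. For a linked subject, $g$ does not depend on the responses on $B$. Given the labels and all $V_i$, the anchor rows of linked subjects are therefore independent with their original laws.

A stage score excluding $B$ has point probabilities $O(t^{-1/2})$, even given the past and one response in that stage. Each decision is thus unsafe with conditional probability $O(r/\sqrt t)=o(1)$. In particular, a fraction $1-o(1)$ of every class is linked.

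For an item $j\notin B$ in module $m$, let $\mathcal A_j$ be the event that the subject reaches $m$ and all earlier decisions are safe. Given the class, $X_{ij}$ is independent of $\mathcal A_j$. By the preceding bound,

$$
P(\text{linked}\mid\mathcal A_j,X_{ij},z_i)=1-o(1).
$$

Linked class-$k$ subjects who answer $j$ therefore succeed with probability $\theta_{kj}+o(1)$, uniformly in $j$. Every compact subset of the interior of $R_\omega$ gives safe decisions for large $n$. The lower bound in Appendix A.2 then shows that $P_k(\mathcal A_j)=n^{-\tau e_{km}+o(1)}$.

If $\tau e_{km}<1$, polynomially many linked class-$k$ subjects answer each item of $m$, and their frequencies are uniformly consistent. If $\tau e_{km}>1$, then with probability tending to one no class-$k$ subject visits $m$.

Take $\Lambda=\lceil\log n\rceil$ and the single profile rule that clips $p_k+(1-v_k)/2$ to $[\kappa,1-\kappa]$. With the true labels of the linked subjects, this rule estimates the matrix $\Theta^\circ$ of Appendix C.1 with maximum error $o(1)$ outside $B$. By Proposition 2 and Appendix C.1, (6) holds for $\Theta^\circ$ with some fixed $\gamma>0$. The fitted profiles thus classify all $n$ subjects with margin $\gamma T$.

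In particular, the true labeling of the linked subjects is stable. Lemma 1 and Theorem 1 recover it, as in the proof of Theorem 2. Its fitted profiles then label the remaining subjects correctly. Since $J=O(\log n)$, the procedure takes polynomial time.

### C.4 Proof of Corollary 4

The enlarged mechanism satisfies A1 and A3. Seeding changes each log likelihood ratio by $O(\nu)$. Since $e^{-D_{k\ell}}=E_k\min\{1,P_\ell/P_k\}$, it changes $D_*$ by $o(\log n)$. It remains to verify A4(i) with every entry calibrated.

Take $\Lambda=\lceil\log n/\sqrt r\rceil$, so that $r\Lambda/\log n\to\infty$ and $\nu/\Lambda\to\infty$. Fix $\epsilon>0$, put $d=\lceil\epsilon\log n\rceil$, and condition on $W_i$ and on labels with order $n$ members in each class.

Fix a class $k$ and $d$ non-anchor items of $S_i$. Each other class-$k$ subject independently draws one of them as a seed with probability at least $1-e^{-d\nu/J}$. Since $J=O(n)$, the number who do so is binomial with mean at least $cd\nu$, for a fixed $c>0$.

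If all $d$ items have $N_{kj}<\Lambda$, this number is below $d\Lambda=o(d\nu)$. That event has probability at most $e^{-cd\nu/8}$ for large $n$. A union bound over at most $nK2^T$ choices shows that, with probability tending to one, every record has fewer than $Kd$ irregular items. Since $\epsilon$ is arbitrary, A4(i) holds, and Theorem 2 completes the proof.
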